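# Powell–Zangwill's Method on Analytic Convex Functions: Exact Conditions for Termination and for a Superlinear Estimate

Claude

*Autonomous unpublished manuscript*

### Abstract

He Limin's modification of Powell–Zangwill's method (PZM) terminates on quadratics and squares the error in $n$ iterations near a smooth nondegenerate minimum. We prove converses of both facts for real analytic, strictly convex functions of $n\ge3$ variables, with exact line searches.

Suppose that PZM or the basic Powell method terminates, after any number of iterations, for a set of initial points and directions of positive measure. Then the objective is a function of a quadratic, unless the searches along the fixed directions already terminate on a set of positive measure. For generic fixed directions, PZM satisfies a superlinear estimate over some fixed number of iterations, uniformly in the initial data, if and only if the lowest Taylor term at the minimum is a power of a positive definite quadratic form. The estimate is then quadratic over $n$ iterations.

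We also prove that Brent's principal axis method, without random steps or rescaling, converges quadratically per cycle on uniformly convex functions whose Hessian is Lipschitz at the minimum.

## § 1. Introduction

The conjugate direction methods of Powell [2], Zangwill [3] and Brent [4] use no derivatives. They were designed to terminate on quadratic functions, in the expectation that this would make them fast on other functions. Toint and Callier [5] obtained superlinear convergence under hypotheses on the iterates. He [1] removed such hypotheses for his PZM method. For a uniformly convex function whose Hessian is Lipschitz at the minimum point $x^*$, he proved

$$\|x^n-x^*\|\le C\|x^0-x^*\|^2,\tag{1.1}$$

with $C$ independent of the initial point and the initial variable directions.

PZM sees only the level sets of the objective, so neither quadratic functions nor nonsingular Hessians mark the true limits of these results. It terminates on any increasing function of a positive definite quadratic, and in the plane on functions with similar, centrally symmetric contours. Observations of this kind go back to the method of parallel tangents [7]. Other algorithms were later built to terminate on homogeneous and on conic functions [8, 9]. We know of no earlier result that gives a necessary condition on the objective, either for termination or for an estimate like (1.1).

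This paper determines those limits for analytic, strictly convex functions.

* For $n\ge3$, termination on a set of data of positive measure forces the level sets to be concentric similar ellipsoids, unless the fixed directions alone cause it (Theorem 1). No bound on the number of iterations is assumed.
* For $n\ge3$ and generic fixed directions, either (1.1) holds near $x^*$, or no uniform superlinear estimate holds over any fixed number of iterations. The lowest Taylor term decides which (Theorem 4).

Both theorems also settle $n=2$, where the answer is different. For exactly $n$ iterations and $n\geq 3$, Theorems 2 and 5 give converses without analyticity.

The main idea is that an iteration can almost always be undone, up to finitely many choices. The new search line is a chord of the hypersurface formed by the minima on a family of parallel lines. A chord determines its end points, up to finitely many choices, unless it lies in that hypersurface. So a set of positive measure can collapse onto $x^*$ only if these hypersurfaces are hyperplanes. The characterization of ellipsoids by Blaschke and James [10, 11] then applies.

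For sufficiency we rearrange He's comparison with a quadratic model, which follows Cohen [6]. With one further determinant estimate, it also covers Brent's method (Theorem 3). Brent's experiments suggested superlinear convergence at nonsingular minima, and we know of no earlier proof.

Section 2 describes the methods and section 3 gives the stability estimate. Section 4 treats termination and section 5 the rate of convergence.

## § 2. The Methods

Let $n\ge2$, and let $\mathcal F$ be the class of continuously differentiable, strictly convex functions on $R^n$ that attain their minimum. Their level sets are compact. We normalize $x^*=0$ and $f(0)=0$.

As in [1], $S(x;d_1,\dots,d_l)$ is the point reached from $x$ by successive exact line searches along $d_1,\dots,d_l$. A search along the zero vector does nothing.

Fix a list $E=(e_1,\dots,e_l)$ of nonzero vectors. The **method $P(E)$** is the following.

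Step 1. Choose a *datum*, that is, a point $x^0$ and nonzero vectors $p_1,\dots,p_n$. Put $k=1$.

Step 2. Put $t^k=S(x^{k-1};p_n)$.

Step 3. Put $x^k=S(t^k;e_1,\dots,e_l,p_1,\dots,p_n)$.

Step 4. Replace $(p_1,\dots,p_n)$ by $(p_2,\dots,p_n,x^k-t^k)$, increase $k$ by one, and return to Step 2.

When $E$ is a basis of $R^n$, this is PZM. When $E$ is empty, it is the basic Powell method with a preliminary search along $p_n$.

A run *terminates* if some $x^k=0$. It is *$N$-regular* if $x^k\ne t^k$ for $1\le k\le N$. A run that is $N$-regular for every $N$ does not terminate.

One **cycle of Brent's method** [4, Chapter 7], without the optional random steps and rescaling, is the following.

Step 1. Given $x^0$ and an orthonormal basis $v_1,\dots,v_n$, put $u_1=v_1$, $W=(v_2,\dots,v_n)$ and $t^1=S(x^0;u_1)$.

Step 2. For $j=1,\dots,n-1$, compute $x^j=S(t^j;W,u_1,\dots,u_j)$. Remove from $W$ a vector whose search lowered $f$ most among those in $W$. Put $u_{j+1}=x^j-t^j$ and $t^{j+1}=S(x^j;u_{j+1})$.

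Step 3. Start the next cycle from a point $x^+$ with $f(x^+)\le f(t^n)$ and a new orthonormal basis.

Steps 1 and 2 use $n^2$ line searches. In Step 3, Brent uses a curvilinear search and the principal axes of the fitted quadratic. Our results allow any choice there.

**Lemma 1.** *Let $f\in\mathcal F$.*

(i) *The method $P(E)$, and Steps 1–2 of Brent's cycle, commute with invertible linear changes of variables.*

(ii) *A search that moves the point lowers $f$. If $x$ lies in an affine subspace $\Pi$ whose directions are spanned by $d_1,\dots,d_l$, then $S(x;d_1,\dots,d_l)=x$ only when $x$ minimizes $f$ on $\Pi$.*

(iii) *Let $f_\nu\in\mathcal F$ tend to $f$ locally uniformly. Let lists $E_\nu$ and data for $f_\nu$ tend to a list $E$ and a datum whose run is $N$-regular, where $N\ge0$. Then the runs for $f_\nu$ are eventually $N$-regular, and their points $t^k,x^k$ converge to those of the limit run for $k\le N+1$.*

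*Proof.* Parts (i) and (ii) follow from the definitions and strict convexity.

If $x_\nu\to x$ and $d_\nu\to d\ne0$, the convex functions $\lambda\mapsto f_\nu(x_\nu+\lambda d_\nu)$ converge locally uniformly to a function with a unique minimum point. Hence their minimum points converge. Apply this to each search in turn. Regularity ensures that all the limiting directions are nonzero, which gives (iii). ∎

For $u\ne0$ put

$$\Gamma_u=\{x:\ u\cdot\nabla f(x)=0\}.\tag{2.1}$$

Each line parallel to $u$ meets $\Gamma_u$ exactly once. Thus $\Gamma_u=\{y+\psi_u(y)u:\ y\in u^\perp\}$ for a continuous function $\psi_u$ with $\psi_u(0)=0$. In particular, $\Gamma_u$ has no interior point.

**Definition 1.** *A function $f\in\mathcal F$ is flat if every $\Gamma_u$ is a hyperplane.*

**Lemma 2.** *For $n=2$, $f$ is flat if and only if its level sets are dilates of one convex body symmetric about $0$. For $n\ge3$, $f$ is flat if and only if*

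$$f(x)=\varphi(x^TAx),\qquad A\text{ positive definite},\quad\varphi\text{ increasing}.\tag{2.2}$$

*Proof.* Functions of these forms are clearly flat.

Conversely, let $f$ be flat. Every $\Gamma_u$ that contains $x$ contains $\tau x$, so $\nabla f(\tau x)$ is parallel to $\nabla f(x)$ for $\tau\ne0$. Hence $x\mapsto f(\tau x)$ is constant on each level surface of $f$, because that surface is a connected $C^1$ hypersurface. So multiplication by $\tau$ takes level sets to level sets. For $\tau=-1$, the level sets $K$ and $-K$ are nested and have equal volume, so they coincide. Thus $f$ is an increasing function of a norm.

In a normed space, $x$ is called orthogonal to $u$ if $\|x+\lambda u\|\ge\|x\|$ for all $\lambda$. Here this means $x\in\Gamma_u$. The Blaschke–James theorem [11] states that, in dimension at least three, this relation is additive in $x$ only if the norm comes from an inner product. This gives (2.2). ∎

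## § 3. Some Estimations

In this section the model is the Euclidean norm. We use the following inequality of Meany [12], which appears in another form as Lemma 3 of [1]. For unit vectors $d_1,\dots,d_n$,

$$\|(I-d_nd_n^T)\cdots(I-d_1d_1^T)\|\le\big(1-\det(d_1,\dots,d_n)^2\big)^{1/2}.\tag{3.1}$$

**Definition 2.** *An $\varepsilon$-search from $x$ along a unit vector $d$ is a move to any point $x'\in x+Rd$ with $|d\cdot x'|\le\varepsilon$.*

Thus $x'$ is within $\varepsilon$ of $(I-dd^T)x$. If the step has length $\lambda$, then

$$\|x'\|\le\|x\|+\varepsilon,\qquad \|x'\|^2\le\|x\|^2-\lambda^2+2\lambda\varepsilon.\tag{3.2}$$

**Lemma 3.** *Let $0<\Delta\le1$ and $d>1$. There is a constant $K=K(n,\Delta,d)$ such that*

$$\min_{1\le j\le n}\|t^j\|\le K\varepsilon\tag{3.3}$$

*in each of the following cases. All directions are normalized, and all searches are $\varepsilon$-searches.*

(i) *PZM is run from any datum, and $|\det(e_1,\dots,e_n)|\ge\Delta$.*

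(ii) *Steps 1–2 of Brent's cycle are run from a basis with $|\det(v_1,\dots,v_n)|\ge\Delta$, and $|f(x)-\|x\|^d|\le\|x\|^d/K$ at all the points visited.*

*Proof.* Put $\rho_j=\|t^j\|$, and suppose that $\rho_j>K\varepsilon$ for all $j\le n$. Below, the positive constants $c$ and those implied by $O(\cdot)$ depend only on $n,\Delta,d$. We take $K$ sufficiently large in terms of them.

(i) Let $u_1$ be the initial $p_n$, and let $u_{j+1}$ be the unit vector along $x^j-t^j$. We show by induction on $j\le n$ that

$$|u_i\cdot t^j|=O(\varepsilon)\quad(i\le j),\qquad |u_i\cdot u_m|=O(\varepsilon/\rho_j)\quad(i<m\le j).\tag{3.4}$$

This is clear for $j=1$. Assume it for some $j<n$. By (3.2), all points from $t^j$ to $t^{j+1}$ have norm at most $2\rho_j$, so all steps have length at most $4\rho_j$.

The last $j$ searches before $x^j$ are along $u_1,\dots,u_j$. Just after the search along $u_i$, the inner product of the current point with $u_i$ is at most $\varepsilon$ in modulus. By (3.4), each later one of these searches changes it by $O(\varepsilon)$. Hence

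$$|u_i\cdot x^j|=O(\varepsilon)\qquad(i\le j).\tag{3.5}$$

By (3.1), $\|x^j\|\le(1-\Delta^2)^{1/2}\rho_j+2n\varepsilon$. Therefore

$$\|x^j-t^j\|\ge c\rho_j.\tag{3.6}$$

It follows that $|u_i\cdot u_{j+1}|=O(\varepsilon/\rho_j)$ for $i\le j$. The search along $u_{j+1}$ then gives $|u_i\cdot t^{j+1}|=O(\varepsilon)$ for $i\le j+1$. Since $\rho_{j+1}\le2\rho_j$, we have (3.4) for $j+1$.

For $j=n$, the Gram matrix of $u_1,\dots,u_n$ is $I+O(1/K)$. So (3.4) gives $\rho_n=O(\varepsilon)$, a contradiction when $K$ is large.

(ii) We add to the induction hypothesis that the $n$ vectors $W,u_1,\dots,u_j$ have determinant at least $c$ in modulus. The argument above then applies, and only this new assertion has to be carried from $j$ to $j+1$.

Let $\sigma$ be the total length of the steps along $W$. By (3.4), the step along each $u_i$ has length at most $\sigma+O(\varepsilon)$. So (3.6) implies $\sigma\ge c\rho_j$. By (3.2), the point $z$ reached after the searches along $W$ satisfies

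$$\|z\|^2\le\rho_j^2-\sigma^2/n+2\sigma\varepsilon\le(1-c)\rho_j^2.$$

Hence $f(t^j)-f(z)\ge c\rho_j^d$. The search along the discarded vector accounts for at least $1/n$ of this decrease.

A step of length $\lambda$ changes $f$ by at most $d(2\rho_j)^{d-1}\lambda+O(\rho_j^d/K)$. So the step along the discarded vector has length $\lambda\ge c\rho_j$. Replacing that vector by $u_{j+1}$ multiplies the modulus of the determinant by $\lambda/\|x^j-t^j\|\ge c$, as required. ∎

Taking $\varepsilon=0$ and using Lemma 2, we see that PZM gives $t^n=0$ on every flat function when $n\ge3$. The same holds for $n=2$: unless $t^1=0$, the points $t^1$ and $x^1$ are distinct points of a line $\Gamma_u$ through $0$.

## § 4. Finite Termination

We count dimensions of globally subanalytic sets, called *definable* below. The following facts are standard [13, 14].

* Sets described by first-order formulas in polynomials and in analytic functions restricted to compact boxes are definable.
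* A definable subset of an $m$-dimensional manifold either has an interior point, or has dimension less than $m$ and measure zero. An infinite definable subset of a line contains a segment.
* If all fibres of a definable map have dimension at most $a$, the preimage of a definable set of dimension $b$ has dimension at most $a+b$.
* A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^1$ on a dense open subset.

Let $\mathbb P$ be the projective space of directions in $R^n$.

**Lemma 4.** *Let $f\in\mathcal F$ be real analytic. If $\Gamma_u$ is a hyperplane for all $u$ in a nonempty open set $O$, then $f$ is flat.*

*Proof.* The points $x\ne0$ for which $\nabla f(x)^\perp$ meets $O$ form a nonempty open set. For such $x$, the vectors $u\in O\cap\nabla f(x)^\perp$ span $\nabla f(x)^\perp$, and each satisfies $Rx\subset\Gamma_u$. Hence

$$\nabla f(\tau x)\wedge\nabla f(x)=0\qquad(\tau\in R).$$

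By analyticity this holds for all $x$. So every $\Gamma_u$ is a union of lines through $0$. Since it is also a graph, this settles the case $n=2$.

Let $n\ge3$. We first note that independent points $x,y$ have independent gradients. Suppose that both gradients were parallel to a vector $\nu$. Since $x\cdot\nabla f(x)>0$ and $y\cdot\nabla f(y)>0$, both $Rx$ and $Ry$ would meet the hyperplane $\nu\cdot z=1$. The two intersection points would be distinct minimum points of $f$ on it, which is impossible.

Consequently, the independent pairs $(x,y)$ whose gradients are both orthogonal to some $u\in O$ form a nonempty open set. For such a pair, these vectors $u$ span the orthogonal complement of the two gradients, and each satisfies $x+y\in\Gamma_u$. Thus

$$\nabla f(x+y)\wedge\nabla f(x)\wedge\nabla f(y)=0.$$

This identity also extends to all $x,y$. Hence every $\Gamma_u$ is closed under addition, and so is a hyperplane. ∎

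**Lemma 5.** *Let $f\in\mathcal F$ be real analytic, and let $B=\{f\le b\}$ with $b>0$.*

(i) *For each $u$, the directions of the nondegenerate segments contained in $B\cap\Gamma_u$ form a set of dimension less than $n-1$.*

(ii) *If $f$ is not flat, the set $\{(t,s,u)\in B\times B\times\mathbb P:\ [t,s]\subset\Gamma_u\}$ has dimension less than $3(n-1)$.*

*Proof.* Both sets are definable. By analyticity, if $\Gamma_u$ contains a nondegenerate segment, it contains the whole line through that segment.

(i) Suppose the contrary. Represent directions by vectors $v$ in an affine hyperplane that misses $0$. On some open set of such $v$ there is a $C^1$ map $a$ with $a(v)+Rv\subset\Gamma_u$.

The Jacobian determinant of $(v,\tau)\mapsto a(v)+\tau v$ is a polynomial in $\tau$ whose coefficient of $\tau^{n-1}$ is nonzero. So the image of this map has an interior point. This is impossible for a subset of $\Gamma_u$.

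(ii) Use the projections of $t,s$ on $u^\perp$ as coordinates. If the set has dimension $3(n-1)$, it has an interior point in these coordinates. Then, for each $u$ in an open set, there are disjoint nonempty open sets $U,V\subset u^\perp$ such that $\psi_u$ is affine on every line joining $U$ to $V$.

Near a point of $U$, the function $\psi_u$ is therefore affine along all directions in a fixed open cone. In a basis chosen from that cone, it is locally a polynomial of degree at most one in each coordinate. Its Hessian form vanishes on the cone, so it is locally affine.

Thus $\Gamma_u$ contains an open piece of a hyperplane transversal to $u$. By analyticity it contains the whole hyperplane, and being a graph it equals that hyperplane. Lemma 4 now shows that $f$ is flat. ∎

**Theorem 1.** *Let $f\in\mathcal F$ be real analytic, and let $E$ be a list such that*

$$\{x:\ S(x;E)=0\}\ \text{has measure zero}.\tag{4.1}$$

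*Suppose that $f$ is not flat, and let $\Pi$ be any hyperplane. Then, for almost every datum, the run of $P(E)$ is $N$-regular for every $N$, and no $x^k$ lies in $\Pi$.*

*In particular, under (4.1), termination on a set of data of positive measure implies that $f$ has the form given in Lemma 2. For functions of that form, PZM always terminates within $n$ iterations.*

Condition (4.1) holds trivially for the basic Powell method. For PZM it cannot be omitted, because the coordinate axes alone minimize every separable function.

*Proof.* The last assertion was proved in section 3. For the first, fix $B=\{f\le b\}$, which no run can leave.

The set $\Lambda=\{(t,u)\in B\times\mathbb P:\ t\in\Gamma_u\}$ parametrizes the lines that meet $B$, so it has dimension $2n-2$. Its fibre over $t\ne0$ has dimension $n-2$, and its fibre over $0$ has dimension $n-1$. Hence, for definable $Z\subset B$,

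$$\dim Z<n\quad\Longrightarrow\quad\dim\{(t,u)\in\Lambda:\ t\in Z\}<2n-2.\tag{4.2}$$

Consider the two spaces

$$\Sigma=\{(t,u_1,\dots,u_n):\ t\in B\cap\Gamma_{u_n}\},\qquad \Sigma'=\{(t,s,u_2,\dots,u_n):\ t,s\in B\cap\Gamma_{u_n}\},$$

where $u_i\in\mathbb P$. Both have dimension $n^2-1$. Call a definable subset of smaller dimension *thin*. If a definable map between these spaces has finite fibres after a thin set is removed from its domain, then the preimage of every thin set is thin.

An iteration, from one execution of Step 2 to the next, is the composition of

$$\Phi_1(t,u_1,\dots,u_n)=(t,s,u_2,\dots,u_n),\qquad s=S(t;E,u_1,\dots,u_n),$$

with the map, defined for $s\ne t$,

$$\Phi_2(t,s,u_2,\dots,u_n)=\big(S(s;s-t),u_2,\dots,u_n,s-t\big).$$

We show that both maps have finite fibres outside a thin set.

(a) *The map $\Phi_1$.* Write $z_0=S(t;E)$ and $z_i=S(z_{i-1};u_i)$, so that $z_n=s$.

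First remove the states with $z_1=z_0$, that is, $u_1\cdot\nabla f(z_0)=0$. They form a thin set. Indeed, the states with $z_0=0$ are thin by (4.1) and (4.2), and for the others $u_1$ is confined to a hyperplane. Also remove the states for which $B\cap\Gamma_{u_i}$ contains a nondegenerate segment parallel to $u_{i+1}$ for some $2\le i<n$. They are thin by Lemma 5(i).

Now let $(t,s,u_2,\dots,u_n)$ be the image of a remaining state. It determines $z_0$ and $z_n$. For $i=n-1,\dots,2$, the point $z_i$ lies in

$$B\cap\Gamma_{u_i}\cap(z_{i+1}+Ru_{i+1}).$$

This set contains no nondegenerate segment, so it is finite.

Next, $z_1$ is a zero of the analytic function $z\mapsto(z-z_0)\cdot\nabla f(z)$ on the line $z_2+Ru_2$. By convexity this function is at least $f(z)-f(z_0)$, so it is positive far out on the line. It therefore has finitely many zeros in $B$. Finally, $u_1$ is the direction of $z_1-z_0\ne0$. Hence the fibre is finite.

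(b) *The map $\Phi_2$.* Remove the set $T\subset\Sigma'$ on which $[t,s]\subset\Gamma_{u_n}$. It is thin by Lemma 5(ii), and it contains all points with $s=t$.

The image of a remaining point determines $u_2,\dots,u_n$ and the line through $t$ and $s$. That line is not contained in $\Gamma_{u_n}$, so by analyticity it meets $B\cap\Gamma_{u_n}$ in finitely many points. Hence this fibre is finite too.

(c) Enlarge $T$ by the points with $s\in\Pi$. It remains thin, by (4.2). By (a), (b) and induction, for each $k$ the initial states whose run first meets $T$ in iteration $k$ form a thin set.

The initial state is given by the line $x^0+Rp_n$ and the directions of $p_1,\dots,p_{n-1}$. The map taking a datum to these objects is a submersion, so the corresponding data have measure zero. A countable union over $k$ and $b=1,2,\dots$ completes the proof. ∎

Analyticity is not needed when termination is required within $n$ iterations for all choices.

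**Theorem 2.** *Let $n\ge3$ and $f\in\mathcal F$. Then PZM gives $x^n=0$ for every basis $E$ and every datum if and only if $f$ has the form (2.2).*

*Proof.* Only necessity remains. We allow $E$ to be any list of $n$ nonzero vectors. Say that a run *lies in* an affine subspace if $x^0$ belongs to it and all the $e_i,p_i$ are parallel to it.

(a) *No 2-regular run lies in a plane.* Suppose that a $j$-regular run lies in an affine subspace $\Pi$ of dimension $j$, where $2\le j\le n-1$. By Lemma 1(iii), after a small translation we may assume $0\notin\Pi$.

If $j=n-1$, perturb $E$ slightly to a basis. Then $x^n$ stays close to $\Pi$, so $x^n\ne0$, contrary to the hypothesis.

If $j<n-1$, let $c$ minimize $f$ on $\Pi$, and put $\Pi'=\Pi+R\nabla f(c)$. The minimum point on $\Pi'$ is not in $\Pi$. Perturb $E$ slightly so that it spans the directions of $\Pi'$. The run stays $j$-regular, and $t^{j+1}$ stays close to $\Pi$, so it does not minimize $f$ on $\Pi'$. By Lemma 1(ii), the run is $(j+1)$-regular. It lies in $\Pi'$, so induction on $j$ proves (a).

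(b) Let $\Pi$ be a plane parallel to $u$, let $c$ be the minimum point on it, and let $t\ne c$ lie on the curve $\Gamma_u\cap\Pi$. We claim that the arc of this curve from $t$ to $c$ is a segment.

Take $x^0=t$, all $p_i=u$, and all $e_i=e$, where $e$ is parallel to $\Pi$ but not to $u$. Then $t^1=t$ and $x^1=S(t;e,u)\ne t$. By (a), $x^2=t^2$. The second iteration searches along both $e$ and $u$, so $t^2=c$. Hence $S(t;e,u)$ lies on the line through $t$ and $c$. As $e$ turns from $u$ to $c-t$, this point moves continuously along the curve from $t$ to $c$. This proves the claim.

(c) Applying (b) to planes through $0$ shows that $\psi_u$ is positively homogeneous. Let $M\subset u^\perp$ be a two-dimensional subspace, let $0\ne y\in M$, and put $t=y+\psi_u(y)u$.

Since $y\cdot\nabla f(t)=t\cdot\nabla f(t)>0$, there is $w\in M$, independent of $y$, with $w\cdot\nabla f(t)\ne0$. So $t$ is not the minimum point on $t+\operatorname{span}(u,w)$. By (b), $\psi_u$ is affine on $y+Rw$ near $y$. By homogeneity it is linear near $y$ in $M$. Since $M\setminus\{0\}$ is connected, it is linear on $M$.

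Thus $\psi_u$ is linear, $f$ is flat, and Lemma 2 applies. ∎

## § 5. Convergence Rate

**Theorem 3.** *Let $f\in\mathcal F$ satisfy $f(x)=(1+o(1))H(x)$ as $x\to0$, where $H(x)=(x^TAx)^{d/2}$, $A$ is positive definite and $d>1$. Let $x^+$ be the result either of $n$ iterations of PZM with a fixed basis $E$, or of one cycle of Brent's method. Both methods converge to $0$ from every start. The following estimates hold as $x^0\to0$, uniformly in the initial directions $p_i$ or $v_i$.*

(i) $\|x^+\|=o(\|x^0\|)$.

(ii) *If $\nabla f(x)-\nabla H(x)=O(\|x\|^d)$, then $\|x^+\|=O(\|x^0\|^2)$.*

(iii) *Let $d=2$, and let $f$ be $C^2$ with $\nabla^2f(x)-\nabla^2f(0)=O(\|x\|)$. Replace each line search by the following rule. Evaluate $f$ at two further points of the line within distance $h$, and then at the vertex of the interpolating parabola. Move to the best of the four points. Then $\|x^+\|=O((\|x^0\|+h)^2)$ as $\|x^0\|+h\to0$.*

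Under the assumptions of [1], part (ii) applies with $d=2$. So Brent's method squares the error every $n^2$ line searches, compared with the $n(2n+1)$ in (1.1). In (iii), Steps 1–2 of Brent's cycle use at most $3n^2$ new function values.

*Proof.* Each iteration of PZM contains successive searches along $E$, and each cycle of Brent's method begins with searches along an orthonormal basis. Take a subsequence along which the starting points of these searches and the bases converge. If the limit point were not $0$, continuity of the searches and Lemma 1(ii) would give a fixed decrease of $f$ infinitely often. This is impossible, so both methods converge.

By Lemma 1(i) we may take $A=I$. After this change of variables, Brent's bases have normalized determinants bounded below by a positive constant depending only on $A$. Put

$$\omega(r)=\sup_{0<\|x\|\le r}\left\|\frac{\nabla f(x)}{d\|x\|^{d-2}}-x\right\|.$$

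The convex functions $r^{-d}f(rx)$ converge to $\|x\|^d$. Their gradients therefore converge uniformly on the unit sphere [15, Theorem 25.7]. So $\omega(r)=o(r)$. Under the hypothesis of (ii), $\omega(r)=O(r^2)$.

When $x$ is small, $f(y)\le f(x)$ implies $\|y\|\le2\|x\|$. So all points of the run have norm at most $2\|x^0\|$, and every exact search is an $\varepsilon$-search with $\varepsilon=\omega(2\|x^0\|)$. Lemma 3 gives

$$\|x^+\|\le2\min_j\|t^j\|\le2K\,\omega(2\|x^0\|).\tag{5.1}$$

This proves (i) and (ii).

For (iii), put $r=\|x^0\|+h$ and $\phi(\lambda)=f(x+\lambda u)$, where $x$ is the current point and $\|u\|=1$. For $\lambda=O(r)$,

$$\phi'(\lambda)=2(u\cdot x+\lambda)+O(r^2),\qquad\phi''(\lambda)=2+O(r).$$

By Rolle's theorem, the interpolating parabola $\pi$ satisfies $\pi''=2+O(r)$, and $\pi'(\zeta)=\phi'(\zeta)$ for some $\zeta=O(r)$. So its vertex is $-u\cdot x+O(r^2)$. The same formula holds for the minimum point of $\phi$. By the bounds on $\phi''$ and convexity, it then holds for every point at which $\phi$ is no larger than at the vertex. Each search is therefore an $O(r^2)$-search that does not increase $f$, and Lemma 3 applies as before. ∎

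Part (i) needs no Hessian away from the minimum point, which has the following consequence.

**Corollary.** *Let $f\in\mathcal F$ have a locally Lipschitz gradient. For almost every $v\in\nabla f(R^n)$, both methods converge superlinearly on $f(x)-v\cdot x$, in the sense of Theorem 3(i).*

*Proof.* By Rademacher's theorem and the area formula, $\nabla f$ maps the set where its derivative is missing or singular to a null set. For every other $v$ in its range, the hypothesis of Theorem 3 holds at the minimum point with $d=2$. ∎

We now turn to the converse.

**Definition 3.** *PZM, with a given basis $E$, has an $N$-iteration superlinear estimate if $\|x^N\|=o(\|x^0\|)$ as $x^0\to0$, uniformly in $p_1,\dots,p_n$.*

For analytic $f$, let $H$ be the nonzero homogeneous term of lowest degree in its Taylor series at $0$. Call $E$ *generic* if $H(e_i)\ne0$ for all $i$ and, in case $H$ is positive definite,

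$$e_i\cdot\nabla H(e_{i+1})\ne0\qquad(1\le i<n).\tag{5.2}$$

This excludes only a proper algebraic set of bases.

**Theorem 4.** *Let $f\in\mathcal F$ be real analytic, and let $E$ be a generic basis. For $n\ge3$, the following are equivalent.*

(a) *PZM has an $N$-iteration superlinear estimate for some $N$.*

(b) *$H$ is a power of a positive definite quadratic form.*

(c) *The quadratic estimate (1.1) holds for all $x^0$ near $0$, uniformly in $p_1,\dots,p_n$.*

*For $n=2$, (a) holds if and only if $H$ is positive definite, and then $N=2$ suffices.*

*Proof.* Theorem 3(ii) shows that (b) implies (c), and (c) clearly implies (a).

(i) *The limit function.* Being analytic and strictly convex, $f$ vanishes to finite order on every line through $0$. For smooth convex functions with this property, Schulz's theorem [16] states the following. After a rotation, there are even integers $d_1\le\dots\le d_n$ such that, with $D_r=\operatorname{diag}(r^{1/d_1},\dots,r^{1/d_n})$,

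$$r^{-1}f(D_rx)\longrightarrow g(x)\qquad(r\downarrow0),\tag{5.3}$$

where $g$ is a convex polynomial, positive away from $0$, and $g(D_rx)=rg(x)$.

By convexity, the convergence is locally uniform. The polynomial $g$ has bounded level sets, so it is not affine on any segment. Hence $g\in\mathcal F$.

Let $Y$ be spanned by the coordinate axes with $d_i=d_1$, and let $\pi_Y$ be the coordinate projection on $Y$. Give $x_i$ the weight $1/d_i$. By (5.3), all Taylor monomials of $f$ have weight at least $1$, and $g$ is the sum of those of weight $1$. Therefore $H=g\circ\pi_Y$. As $E$ is generic,

$$r^{1/d_1}D_r^{-1}e_i\longrightarrow\bar e_i:=\pi_Ye_i\ne0.\tag{5.4}$$

(ii) *The list $\bar E=(\bar e_1,\dots,\bar e_n)$ satisfies (4.1) for $g$.* If $Y\ne R^n$, searches along $\bar E$ can reach $0$ only from $Y$.

If $Y=R^n$, then $g=H$ and $\bar E=E$. Suppose that $0$ is first reached by the search along $e_{i+1}$, where $i\ge1$. Then a nonzero multiple of $e_{i+1}$ lies in $\Gamma_{e_i}$, contrary to (5.2). So $0$ can be reached only from the line $Re_1$.

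(iii) *If $g$ is not flat, then (a) fails.* Apply Theorem 1 to $g$ and $\bar E$. It gives a datum $(w^0,q_1,\dots,q_n)$ whose run is $N$-regular for all $N$, and whose iterates $w^N$ all have nonzero last coordinate $w^N_n$.

Run PZM on $f$ from $x^0=D_rw^0$, with $p_i=D_rq_i$. By (5.3), (5.4) and Lemma 1, $D_r^{-1}x^N\to w^N$. Hence, for every $N$,

$$\liminf_{r\downarrow0}\frac{\|x^N\|}{\|x^0\|}\ge\frac{|w^N_n|}{\|w^0\|}>0,\qquad\lim_{r\downarrow0}\frac{f(x^N)}{f(x^0)}=\frac{g(w^N)}{g(w^0)}>0.\tag{5.5}$$

(iv) *Conclusion from (a).* By (iii), $g$ is flat, so its level sets are dilates of one another. The map $D_r$ also takes level sets of $g$ to level sets. Comparing their intersections with the coordinate axes gives $d_1=\dots=d_n$. Thus $H=g$ is positive definite. For $n\ge3$, Lemma 2 and homogeneity give (b).

(v) *Sufficiency for $n=2$.* Let $H$ be positive definite, of degree $d$. It is even and homogeneous, so it is flat.

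Take any sequence of data with $r=\|x^0\|\to0$, and normalize the $p_i$. Pass to a subsequence along which $x^0/r$ and the $p_i$ converge. The functions $r^{-d}f(rx)$ tend to $H$. The limit run either has $t^1=0$, or is 1-regular and has $t^2=0$. By Lemma 1(iii), $t^1$ or $t^2$ is $o(r)$ in the runs for $f$. Since $f$ is comparable to $\|x\|^d$ and never increases, $x^2=o(r)$. ∎

For example, the coordinate axes are generic for Powell's singular function

$$(x_1+10x_2)^2+5(x_3-x_4)^2+(x_2-2x_3)^4+10(x_1-x_4)^4.$$

So PZM has no superlinear estimate of any length for it, and by (5.5) the same is true in terms of function values. By contrast, (1.1) holds for every analytic $f\in\mathcal F$ with lowest term $\|x\|^4$, although the Hessian vanishes at the minimum.

Finally, we drop all assumptions on second derivatives. Let $f\in\mathcal F$ be strongly convex with Lipschitz gradient. A *blow-up* of $f$ is a locally uniform limit of $r^{-2}f(rx)$ along a sequence $r\downarrow0$. By the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence, and every blow-up belongs to $\mathcal F$.

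**Theorem 5.** *Let $n\ge3$, and let $f\in\mathcal F$ be strongly convex with Lipschitz gradient. Then PZM has an $n$-iteration superlinear estimate for every basis $E$ if and only if every blow-up of $f$ has the form (2.2).*

*Proof.* Suppose that a blow-up $g$ does not have this form. Theorem 2 gives a basis and a datum whose run for $g$ has $x^n\ne0$. By Lemma 1(ii), this run is $n$-regular. Lemma 1(iii) transfers it to $f$ at a sequence of scales tending to $0$, so the estimate fails.

Conversely, suppose that every blow-up has the form (2.2). Take a sequence of data with $r=\|x^0\|\to0$, and pass to a subsequence along which $r^{-2}f(rx)\to\varphi(x^TAx)$. Change variables so that $A=I$.

The rescaled runs stay in a bounded set. By continuity of the searches and compactness, all their searches are $\varepsilon_r$-searches with $\varepsilon_r\to0$. Lemma 3 gives $\min_j\|t^j\|=o(r)$. Since $f$ is comparable to $\|x\|^2$ and never increases, $x^n=o(r)$. ∎

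For instance, when $n\ge3$ the estimate fails for some basis on the penalty function $\|x\|^2+\max(x_1,0)^2$, which is its own blow-up.

**Remark.** Like (1.1), the estimates characterized in Theorems 4 and 5 are uniform in the initial data. When they fail, we do not determine the asymptotic rate of an individual infinite run. For Brent's method, only sufficient conditions have been proved, in exact arithmetic and with the line searches described in Theorem 3.
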